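# When Rules Represent Minimal Change: Closest Worlds for Abductive Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückschloß and Weitkämper argue that stratified abductive logic programs can predict the effects of interventions, even when their rules are cyclic. We ask whether these predictions are minimal changes in the sense of Stalnaker and Lewis: can the worlds be ranked so that the stable models after every intervention are the closest worlds in which it holds? We answer this for finite propositional programs without integrity constraints. A stratified program has such a ranking exactly when firing rules and retracting minimal unfounded sets cannot go on forever. A stratified dependence graph guarantees a ranking exactly when it has no cycle of length three or more, and we extend this classification to all signed graphs. For linearly recursive stratified programs, we give an exact criterion in terms of paths. Finally, deciding whether a stratified program has a ranking is polynomial for negation-free clauses with at most one body atom, coNP-complete under linear recursion, and PSPACE-complete in general, already for negation-free clauses with at most two body atoms.

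## 1 Introduction

There are two established ways to say what would happen if something were made true. For Stalnaker [20] and Lewis [9], one moves to the closest worlds in which it is true. For Pearl [13], one replaces some mechanisms of a causal model and solves the remaining equations. The interventions of an acyclic model can always be described in the first way, whereas those of a cyclic model need not be [2, 6].

Rückschloß and Weitkämper [17] propose a different treatment of cycles. They read the clauses of an abductive logic program as causal rules and evaluate interventions under the stable model semantics, so that no event can be its own explanation.

**Example 1.** Following [17], let $f_j$ mean that House $j$ burns, and let the abducible $sf_j$ mean that a fire starts there. Two neighboring houses are described by
$$f_1\leftarrow sf_1\qquad f_2\leftarrow sf_2\qquad f_2\leftarrow f_1\qquad f_1\leftarrow f_2 .$$
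Suppose that no fire starts. Then nothing burns, although igniting either house burns down the other. This violates the reversibility axiom of structural causal models [2].

Nevertheless, the predictions are minimal changes. Rank the world $\emptyset$ first, $\{f_1,f_2\}$ second and the two remaining worlds last. Every intervention then leads to the closest world in which it holds.

**Example 2.** Add a third house, and let fire spread in one direction only:
$$f_2\leftarrow f_1\qquad f_3\leftarrow f_2\qquad f_1\leftarrow f_3 .$$
If we ignite House 1 and protect House 3, then House 2 burns. So $\{f_1,f_2\}$ must be closer than $\{f_1\}$. If we ignite House 2 and protect House 3, then House 1 does not burn. So $\{f_2\}$ must be closer than $\{f_1,f_2\}$, and hence than $\{f_1\}$. By symmetry, $\{f_3\}$ is closer than $\{f_2\}$ and $\{f_1\}$ is closer than $\{f_3\}$. No ranking exists.

Both programs are stratified, so both satisfy all five principles of causation discussed in [17]. They differ on the following one.

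**Principle 1 (Minimal Change).** An intervention leads to those worlds that are closest to the undisturbed course of events among all worlds in which it holds.

This work determines when programs without integrity constraints satisfy Principle 1. For stratified programs, Theorem 1 reduces the question to the termination of a repair process. Theorem 2 classifies the signed dependence graphs that guarantee the principle. Theorem 3 gives an exact criterion for linearly recursive stratified programs, which shows that mutual spreading as in Example 1 is harmless for every arrangement of houses. Theorem 4 determines the complexity of the question for stratified programs. Finally, Proposition 2 shows that every stratified program obeys the principle if atoms are only ever switched on, or only ever switched off.

## 2 Preliminaries

We recall abductive logic programs and the notion of intervention from [17].

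### 2.1 Abductive Logic Programs

Fix a finite set $\mathfrak P$ of atoms. A **world** is a subset $\omega\subseteq\mathfrak P$, read as the set of true atoms.

**Definition 1 (Programs).** A **clause** $p\leftarrow B$ has an atom $p$ as its head and a set $B$ of literals as its body. It is a **fact** if $B$ is empty. An **(abductive logic) program** $\mathcal P=(\mathbf P,\mathfrak A)$ consists of a finite set $\mathbf P$ of clauses and a set $\mathfrak A\subseteq\mathfrak P$ of **abducibles**, none of which is a head. A subset $\epsilon\subseteq\mathfrak A$ is an **explanation**.

As in the treatment of interventions in [17], there are no integrity constraints.

**Definition 2 (Dependence Graph).** The **dependence graph** has a positive edge $q\to p$ if $q$ occurs in the body of a clause with head $p$, and a negative edge $q\to p$ if $\neg q$ does. Both edges may be present. A **cycle** is a closed directed path without repeated atoms, and a **component** is a strongly connected component. The program and its graph are **stratified** if no negative edge lies on a cycle.

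We list the components so that no edge leads from a later component to an earlier one.

**Definition 3 (Stable Models [4, 19]).** An atom is **supported** in $\omega$ if it is the head of a clause whose body is true in $\omega$. A non-empty set $U\subseteq\omega\setminus\mathfrak A$ is **unfounded** in $\omega$ if every clause with head in $U$ has a body literal that is false in $\omega$ or a positive body literal in $U$. A world $\omega$ is a **stable model**, with explanation $\omega\cap\mathfrak A$, if it contains all atoms supported in it and has no unfounded set.

A stratified program has exactly one stable model for each explanation [4].

### 2.2 Interventions

**Definition 4 (Modified Program [17]).** An **intervention** $\mathbf i$ is a consistent set of literals over $\mathfrak P\setminus\mathfrak A$. The **modified program** $\mathcal P_{\mathbf i}$ arises by deleting all clauses whose head is set by $\mathbf i$ and adding the positive literals of $\mathbf i$ as facts. An atom is **free** if it is neither an abducible nor set by $\mathbf i$.

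Write $[\mathbf i]_\epsilon$ for the set of worlds $\omega\models\mathbf i$ with $\omega\cap\mathfrak A=\epsilon$. Write $\mathrm{SM}_\epsilon(\mathbf i)$ for the set of stable models of $\mathcal P_{\mathbf i}$ with explanation $\epsilon$. If $\mathcal P$ is stratified, so is $\mathcal P_{\mathbf i}$, and this set has a single element $s_\epsilon(\mathbf i)$.

From now on, support and unfoundedness always refer to the unmodified program. The definitions give the following description.

> $(\ast)$ A world $\omega$ lies in $\mathrm{SM}_\epsilon(\mathbf i)$ if and only if it lies in $[\mathbf i]_\epsilon$, contains all free atoms supported in it, and has no unfounded set of free atoms.

A clause whose head occurs positively in its own body has no influence on $(\ast)$. We discard such clauses throughout.

## 3 Problem Statement

The explanation fixes the external circumstances, so closeness may depend on it. It may not depend on the intervention.

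**Formalization 1 (Principle 1).** A program satisfies Principle 1 if for every explanation $\epsilon$ there is a **ranking** $\kappa_\epsilon\colon[\emptyset]_\epsilon\to\mathbb N$ such that, for every intervention $\mathbf i$, the set $\mathrm{SM}_\epsilon(\mathbf i)$ consists exactly of the worlds of least rank in $[\mathbf i]_\epsilon$. Borrowing a term from Zhang [22], we then call the program **Lewisian**.

This strengthens the principle of *causal irrelevance* as formalized in [17]. That principle requires a stable model for every explanation. It further requires the following for every $S\subseteq\mathfrak P$, where $D$ is the set of descendants of $S$ outside $S$: the clauses with head in $D$, together with any facts outside $D$, have a stable model.

**Proposition 1.** *Every Lewisian program satisfies causal irrelevance.*

*Proof.* Each set $[\mathbf i]_\epsilon$ has a world of least rank, so $\mathrm{SM}_\epsilon(\mathbf i)$ is never empty. The set $D$ contains no abducible. Hence the facts outside $D$ amount to an explanation together with an intervention that leaves exactly $D$ free. $\square$

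Stratification suffices for causal irrelevance [17]. By Example 2, it does not suffice for Principle 1. We therefore ask which programs are Lewisian, and how hard they are to recognize.

## 4 Main Results

A world can fail to be stable in two ways, and each has an obvious remedy.

**Definition 5 (Repairs).** A **repair** of $\omega$ is a step of one of two kinds:

- a **firing** $\omega\to\omega\cup\{p\}$, where $p\notin\omega$ is supported in $\omega$;
- a **retraction** $\omega\to\omega\setminus U$, where $U$ is an inclusion-minimal unfounded set in $\omega$.

A **repair cycle** is a non-empty sequence of repairs that ends in the world where it began.

Every unfounded set contains a minimal one. So by $(\ast)$, the set $\mathrm{SM}_\epsilon(\mathbf i)$ consists of the worlds in $[\mathbf i]_\epsilon$ that have no repair within $[\mathbf i]_\epsilon$.

**Lemma 1.** *Let $\mathcal P$ be stratified.*

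1. *Every minimal unfounded set lies within one component. A non-empty set $U\subseteq\omega\setminus\mathfrak A$ within one component is unfounded in $\omega$ if and only if no atom of $U$ is supported in $\omega\setminus U$.*
2. *Let $\omega\to\omega'$ be a repair and $\epsilon=\omega\cap\mathfrak A$. Let $\mathbf i$ consist of all literals over $\mathfrak P\setminus\mathfrak A$ that are true in both worlds. Then $s_\epsilon(\mathbf i)=\omega'$.*
3. *For every intervention $\mathbf i$, at most $2|\mathfrak P|$ repairs lead from any world in $[\mathbf i]_\epsilon$ to $s_\epsilon(\mathbf i)$.*

*Proof.* In clauses with head in a component $K$, the atoms of $K$ occur only positively. So adding atoms of $K$ to a world never destroys the support of an atom of $K$. We call this *monotonicity*.

(1) If $U$ is unfounded and $K$ is the first component meeting $U$, then $U\cap K$ is unfounded too. This proves the first claim. Now let $U\subseteq K$. The body of a clause with head in $K$ is true in $\omega\setminus U$ exactly when it is true in $\omega$ and has no positive literal in $U$. This proves the second claim.

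(2) After a firing of $p$, the only free atom is $p$. The clause that supported $p$ does not mention $p$ in its body, so $\{p\}$ is not unfounded in $\omega'$. After a retraction of $U$, the free atoms are those of $U$. They are false in $\omega'$, and unsupported by (1). In both cases $(\ast)$ applies.

(3) Treat the components in order. In a component $K$, first retract minimal unfounded sets of free atoms for as long as possible. Then fire free atoms for as long as possible.

These firings create no unfounded set of free atoms in $K$. Indeed, suppose that $\omega$ has none, that $p$ is fired, and that $U$ is such a set in $\omega\cup\{p\}$. By (1) and monotonicity, $U\setminus\{p\}$ is empty or unfounded in $\omega$. Hence $U=\{p\}$, which is impossible because $p$ is supported in $\omega$.

Changes in later components do not affect the clauses with head in $K$. By (1), the final world therefore has no repair within $[\mathbf i]_\epsilon$, so it is $s_\epsilon(\mathbf i)$. Each atom has changed at most twice. $\square$

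A **loop** of length $k$ for $\epsilon$ is a family of interventions $\mathbf i_j$, indexed modulo $k$, with $s_\epsilon(\mathbf i_j)\models\mathbf i_{j+1}$ for all $j$. It is **trivial** if all the worlds $s_\epsilon(\mathbf i_j)$ coincide. Triviality of loops is the rule Loop of Kraus, Lehmann and Magidor [7], restricted to interventions.

Our first result also shows that, for stratified programs, nothing is gained by allowing partial orders or several copies of a world.

**Theorem 1 (Repair Criterion).** *For a stratified program, the following are equivalent.*

1. *The program is Lewisian.*
2. *For every $\epsilon$, there are a set $W$ with a well-founded strict partial order and a map $\pi\colon W\to[\emptyset]_\epsilon$ that, for every $\mathbf i$, sends the minimal elements of $\pi^{-1}([\mathbf i]_\epsilon)$ onto $\mathrm{SM}_\epsilon(\mathbf i)$.*
3. *Every loop is trivial.*
4. *There is no repair cycle.*

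*In this case, the rankings can be chosen injective.*

*Proof.* Clearly (1) implies (2).

Assume (2). Given a loop, put $W_j:=\pi^{-1}([\mathbf i_j]_\epsilon)$, and let $w$ be minimal in the non-empty set $\bigcup_jW_j$. Whenever $w\in W_j$, it is minimal in $W_j$. Then $\pi(w)=s_\epsilon(\mathbf i_j)$, and therefore $w\in W_{j+1}$. So all $s_\epsilon(\mathbf i_j)$ equal $\pi(w)$, which proves (3).

By Lemma 1(2), the interventions associated with the steps of a repair cycle form a non-trivial loop. So (3) implies (4).

Assume (4), and choose an injective $\kappa_\epsilon$ that decreases along repairs. By Lemma 1(3), $s_\epsilon(\mathbf i)$ has smaller rank than every other world in $[\mathbf i]_\epsilon$. This proves (1). $\square$

We use the following conventions for a repair cycle of a stratified program. We repeat it periodically to obtain a sequence $(\omega_t)_{t\in\mathbb Z}$, in which step $t$ leads from $\omega_{t-1}$ to $\omega_t$. An atom is **active** if its value changes. The **leading component** is the first component with an active atom. By Lemma 1(1), we have:

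> $(\dagger)$ An active atom is supported just before it is fired and unsupported just after it is retracted. In particular, an atom that is always supported, or never supported, is inactive.

We now ask when the dependence graph alone guarantees Principle 1. Here we also admit graphs that are not stratified.

**Definition 6 (Terminal Switch).** A **terminal switch** is a pair of distinct atoms $a,b$ with negative edges $a\to b$ and $b\to a$ such that no other edge starts at $a$ or $b$, except possibly positive edges $a\to a$ and $b\to b$.

**Theorem 2 (Graph Criterion).** *Let $G$ be a signed directed graph on $\mathfrak P$. All programs whose dependence graph is a subgraph of $G$ are Lewisian if and only if*

1. *$G$ has no cycle of length three or more, and*
2. *every negative edge on a cycle of $G$ belongs to a terminal switch.*

*In particular, for stratified $G$, the first condition alone is necessary and sufficient.*

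*Proof. Necessity.* Assume that all these programs are Lewisian. The programs used below have no abducibles, and atoms that are not mentioned are false.

A cycle through $p_1,\dots,p_k$ defines a program with the clause $p_{j+1}\leftarrow p_j$ or $p_{j+1}\leftarrow\neg p_j$ for each edge, according to its sign. In a stable model, each head has the truth value of its body. This is impossible if the number of negative edges is odd. Hence every cycle of $G$ has an even number of negative edges.

We can therefore choose literals $l_j\in\{p_j,\neg p_j\}$ such that, when $p_{j+1}$ is the only free atom, $l_{j+1}$ takes the value of $l_j$. Suppose that $k\ge3$. Let $\alpha_j$ be the world in which only $l_j$ holds among these literals, and $\beta_j$ the world in which only $l_j$ and $l_{j+1}$ hold. Leaving only $p_{j+1}$ free gives $\kappa(\beta_j)<\kappa(\alpha_j)$. Leaving only $p_j$ free gives $\kappa(\alpha_{j+1})<\kappa(\beta_j)$, since $l_{j-1}$ is false in both worlds. Going around the cycle yields a contradiction, which proves (1).

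Consequently, a negative edge on a cycle belongs to a pair of negative edges $a\to b$ and $b\to a$ with $a\ne b$. A positive edge between $a$ and $b$, or a negative edge from one of them to itself, would give a cycle with exactly one negative edge.

Suppose that an edge leads from $a$, say, to a third atom $c$. Consider the clauses $a\leftarrow\neg b$ and $b\leftarrow\neg a$, together with $c\leftarrow a$ or $c\leftarrow\neg a$ according to the sign of that edge. They have two stable models $\omega$ and $\omega'$, with $c\in\omega$ and $c\notin\omega'$. After the intervention $\{c\}$, the stable models are $\omega$ and $\omega'\cup\{c\}$, so these have equal rank. Then $\omega'\cup\{c\}$ has least rank overall, although it is not a stable model of the unmodified program. This contradiction proves (2).

*Sufficiency for stratified programs.* Suppose that there is a repair cycle, with leading component $K$. By (1), every edge between two atoms of $K$ has a reverse edge. Again by (1), the underlying undirected graph on $K$ is then a tree. Let $T$ be a maximal subtree consisting of active atoms, and choose a root in $T$.

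Let $p\in T$ be retracted in step $s$ and next fired in step $t$. By $(\dagger)$, some body literal of a clause for $p$ is false in $\omega_s$ and true in $\omega_{t-1}$. Its atom is active, so it lies in $K$, and the literal is positive. Thus
$$\text{some neighbor } q\in T\text{ of }p\text{ is false in }\omega_s\text{ and true in }\omega_{t-1}.\tag{1}$$

We show by induction from the leaves that every $p\in T$ has a parent in the rooted tree, and that immediately after each change of $p$, it has the same value as this parent.

Assume this for the children of $p$, and take $s$, $t$ and $q$ as above. The atom $q$ is fired in some step $r$ with $s<r<t$, and $p$ is false in $\omega_r$. By the induction hypothesis, $q$ is not a child of $p$. So it is the parent. It is false in $\omega_s$, and it is true in $\omega_t$ because step $t$ changes only $p$. By periodicity, every change of $p$ belongs to such a pair $s,t$. This completes the induction.

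The root has no parent, so we have a contradiction. By Theorem 1, the program is Lewisian.

*Sufficiency in general.* Both conditions pass to subgraphs, so we may assume that $G$ is the dependence graph. Its terminal switches are pairwise disjoint and contain no abducibles. The clauses with heads outside the switches form a stratified program on the remaining atoms. Fix $\epsilon$, and let $\kappa^\circ$ be an injective ranking for this program.

Let $\eta$ be a world on the remaining atoms and $S=\{a,b\}$ a switch. Evaluating the other literals in $\eta$ reduces the clauses for $S$ to some of
$$a,\qquad b,\qquad a\leftarrow\neg b,\qquad b\leftarrow\neg a.$$
Either of the last two clauses can be dropped if its head is a fact. If the result is acyclic, it has a ranking $\kappa^\eta_S$ by the stratified case. Otherwise it consists of the last two clauses. It is then ranked by giving $\{a\}$ and $\{b\}$ rank $0$ and the other two worlds rank $1$.

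Order the worlds $\omega$ first by $\kappa^\circ(\eta)$, where $\eta$ is the part of $\omega$ outside the switches, and then by $\sum_S\kappa^\eta_S(\omega\cap S)$. An intervention constrains these parts separately. So $\omega$ is least in $[\mathbf i]_\epsilon$ exactly when $\eta$ and all the sets $\omega\cap S$ are stable models of their respective modified programs. By the splitting theorem [10], this says that $\omega\in\mathrm{SM}_\epsilon(\mathbf i)$. $\square$

A particular program can be Lewisian despite long cycles. For linear recursion, we can say exactly when this happens.

**Definition 7 (Spreading and Escape).** A stratified program is **linear** if every clause has at most one body atom in the component of its head.

For a component $K$ and a world $\eta$, the **spreading graph** $H(K,\eta)$ is defined as follows. Its vertices are the atoms of $K$, except for the heads of clauses whose body contains no atom of $K$ and is true in $\eta$. There is an edge $q\to p$ between two vertices if there is a clause $p\leftarrow q,B$ whose remaining body $B$ is true in $\eta$.

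A vertex $u$ **escapes** to a vertex $w\ne u$, written $u\rightsquigarrow w$, if there is a directed path from $u$ to $w$ such that $w$ has no edge to any vertex of this path.

In terms of houses, a fire can travel from $u$ to $w$ and then be put out behind $w$.

**Theorem 3 (Linear Programs).** *A linear stratified program is Lewisian if and only if the relation $\rightsquigarrow$ is acyclic in each of its spreading graphs.*

*Proof.* Let $H=H(K,\eta)$. Identify a set $X$ of vertices with the world $(\eta\setminus K)\cup X$. In this world, a vertex is supported exactly when it has a predecessor in $X$. By Lemma 1(1), a non-empty $U\subseteq X$ is unfounded exactly when it receives no edge from $X\setminus U$. The minimal such sets are the *sources* of $X$, that is, the components of the induced subgraph $H[X]$ without incoming edges.

Suppose that $u\rightsquigarrow w$. Starting from $\{u\}$, fire the vertices of the path. The true vertices other than $w$ form an unfounded set for as long as any are left, so retractions lead to $\{w\}$. A cycle of $\rightsquigarrow$ thus gives a repair cycle.

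Conversely, take a repair cycle with leading component $K$, and let $\eta$ be one of its worlds. All atoms in earlier components are constant. By $(\dagger)$, every active atom $p\in K$ is a vertex of $H=H(K,\eta)$. For the same reason, there is no clause $p\leftarrow q,B$ with $B$ true in $\eta$ and $q\in K$ permanently true. So the set $X$ of true active atoms of $K$ runs through a non-empty closed sequence of steps, each of which adds a vertex with a predecessor in $X$ or deletes a source of $X$.

Suppose that $\rightsquigarrow$ is acyclic. Number the vertices injectively so that $u\rightsquigarrow w$ implies $\rho(u)>\rho(w)\geq 0$. Put $\rho(C):=\min_{u\in C}\rho(u)$ and
$$\Phi(X):=\sum_{C\text{ source of }X}2^{\rho(C)} .$$

Let a source $C$ be deleted. The other sources remain. Every new source $C'$ contains a vertex $w$ that received an edge from $C$. Since $w$ has no edge into $C$, every vertex of $C$ escapes to $w$. Hence $\rho(C')\le\rho(w)<\rho(C)$. The new sources have distinct values of $\rho$, so $\Phi$ strictly decreases.

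Let a vertex $w$ be added. Every source of $X\cup\{w\}$ that does not contain $w$ is a source of $X$. If $w$ lies in a source $C'$, then $C'$ contains all ancestors of $w$ in $H[X\cup\{w\}]$. As $w$ has a predecessor in $X$, the set $C'$ contains a source $C$ of $X$. Then $\rho(C')\le\rho(C)$, and $C$ no longer contributes its own term. So $\Phi$ does not increase.

The closed sequence contains a deletion, which is a contradiction. The claim now follows from Theorem 1. $\square$

**Example 3.** Take any number of houses with any neighborhood relation, and let fire spread in both directions between neighbors. The last vertex of a path then has an edge to the preceding one, so no vertex escapes. The program is Lewisian.

**Example 4.** Consider the program with one clause $p\leftarrow q$ for each edge $q\to p$ of
$$a_1\rightleftarrows a_2\to b_1\rightleftarrows b_2\to a_1 .$$
It is not Lewisian, since $a_1\rightsquigarrow b_1\rightsquigarrow a_1$.

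Unlike in Example 2, changing one atom at a time does not reveal this. Once $a_2$ has been fired, $a_1$ and $a_2$ support each other and can only be retracted together. So $a_2$, and likewise $b_2$, would be inactive in a cycle of single changes. By $(\dagger)$, so would $a_1$ and $b_1$.

We next show that two body atoms suffice to make repairs carry out arbitrary computations. The difficulty is that repairs may start in any world and occur in any order, and that without negation no clause can test whether old data have been erased. We therefore perform all such tests during retractions: leftover or inconsistent data support a control atom and keep it from being retracted.

**Lemma 2 (Simulation).** *Let $F$ be a partial function from $\{0,1\}^n$ to itself, where $n\geq1$. Suppose that it is given by a circuit of binary gates with inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$ and a further output $d$ that is $1$ exactly on the domain of $F$.*

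*One can construct in polynomial time a negation-free program without abducibles, with linearly many atoms and clauses and at most two atoms per body, that has a repair cycle if and only if $F$ has a periodic point. Every repair cycle is at least as long as some periodic orbit of $F$.*

*Proof.* We may assume that every input has a path to $d$, by appending gates that copy $d$ and ignore their second argument.

For $j\in\{0,1\}$, the program has the following atoms, where $b$ ranges over $\{0,1\}$:

- a control atom $c_j$;
- a set $R_j$ of register atoms $r_j(m,b)$ for $1\le m\le n$;
- a set $W_j$ of wire atoms $w_j(g,b)$ for all inputs and gates $g$.

Its clauses are
$$
\begin{aligned}
&\text{(a)}& w_j(x_m,b)&\leftarrow c_j,\ r_{1-j}(m,b)\\
&\text{(b)}& w_j(g,b\circ b')&\leftarrow w_j(g_1,b),\ w_j(g_2,b')&&\text{for each gate }g=g_1\circ g_2\\
&\text{(c)}& r_j(m,b)&\leftarrow w_j(y_m,b),\ w_j(d,1)\\
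&\text{(d)}& c_j&\leftarrow p&&\text{for }p\in R_{1-j}\cup W_j\cup\{c_{1-j}\}\\
&\text{(e)}& c_j&\leftarrow r_j(m,0),\ r_j(m,1)\\
&\text{(f)}& p&\leftarrow c_0,\ c_1&&\text{for }p\in R_0\cup R_1\cup W_0\cup W_1 .
\end{aligned}
$$
There is no negation, so a non-empty $U\subseteq\omega$ is unfounded exactly when none of its atoms is supported in $\omega\setminus U$. There are no facts, so the empty world has no repair.

Write $R_j(v):=\{r_j(m,v_m)\mid 1\le m\le n\}$ for $v\in\{0,1\}^n$. Call a subset of $R_j$ *consistent* if it is contained in some $R_j(v)$. The only atom supported in a non-empty consistent subset of $R_j$ is $c_{1-j}$.

Suppose that $F(v)$ is defined. From the world $R_{1-j}(v)$, fire $c_j$, then the atoms of $W_j$ that record the evaluation on $v$, and then $R_j(F(v))$. The atom $c_{1-j}$ is still false. Hence the true atoms outside $R_j(F(v))$ form an unfounded set for as long as any are left, and retractions lead to $R_j(F(v))$. Running twice through a periodic orbit therefore gives a repair cycle.

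Conversely, consider an arbitrary repair cycle.

*Step 1: The two control atoms are never true together.* Otherwise, let $U$ be the next set to be retracted. By (f), it contains a control atom. By (d), it then contains both. By (d) again, no register or wire atom survives the retraction. So the cycle reaches the empty world, which is impossible. In particular, the body of (f) is never true.

*Step 2: Both control atoms are active.* By Step 1, it suffices to exclude that some $c_j$ is always false. In that case, the input atoms of $W_j$ are never supported. By $(\dagger)$ and induction along the circuit, all atoms of $W_j\cup R_j$ are inactive.

If some atom of $R_j$ is true, then $c_{1-j}$ is always supported and hence inactive. If none is true, the input atoms of $W_{1-j}$ are never supported. In either case, the support of these input atoms never changes. The same induction shows that all atoms of $W_{1-j}\cup R_{1-j}$ are inactive. By $(\dagger)$, so is $c_{1-j}$. No atom is active, which is a contradiction.

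*Step 3: Right after a retraction of $c_j$, the world is a non-empty consistent subset of $R_j$.* The atom $c_j$ is unsupported in this world. By (d) and (e), the world avoids $R_{1-j}\cup W_j\cup\{c_{1-j}\}$, and its part in $R_j$ is consistent.

For the same reason, $W_{1-j}$ was emptied at the previous retraction of $c_{1-j}$, which exists by Step 2. Since then $c_{1-j}$ has been false, so no atom of $W_{1-j}$ has been fired. Finally, the world is not empty because it has a repair. We call such a world a *checkpoint*.

*Step 4: The checkpoints follow an orbit of $F$.* Let $Y\subseteq R_j$ be a checkpoint. The next atom to be fired is $c_{1-j}$. It stays true until the next checkpoint $Y'\subseteq R_{1-j}$. During this period $c_j$ is false, so no atom of $W_j\cup R_j$ is fired. All atoms of $W_{1-j}$ fired in this period are thus derived from $Y$ and $c_{1-j}$ by (a) and (b).

As $Y'$ is not empty, (c) shows that $w_{1-j}(d,1)$ is among them. Every input has a path to $d$, and (b) needs a value for both arguments. So $Y$ contains a value for every input, that is, $Y=R_j(v)$ for some $v$. By induction along the circuit, only correct wire values for $v$ are fired. Hence $F(v)$ is defined and $Y'\subseteq R_{1-j}(F(v))$. The same argument shows that $Y'$ contains a value for every input, so $Y'=R_{1-j}(F(v))$.

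The checkpoints of one pass through the cycle thus cover a periodic orbit of $F$. $\square$

**Theorem 4 (Complexity).** *Deciding whether a stratified program is Lewisian is*

1. *possible in polynomial time for negation-free programs with at most one atom per body;*
2. *coNP-complete for linear programs, already with at most one literal per body;*
3. *PSPACE-complete in general, already for negation-free programs without abducibles and with at most two atoms per body.*

*Proof.* (1) Such a program is linear, and each $H(K,\eta)$ is an induced subgraph of $H(K,\emptyset)$. An escape in an induced subgraph is an escape in the whole graph. By Theorem 3, it suffices to inspect $H(K,\emptyset)$ for each $K$. Each instance of $u\rightsquigarrow w$ is a reachability test after deleting the successors of $w$.

(2) By Theorem 3, a component and a world certify that a linear program is not Lewisian. For hardness, let $D_1\wedge\dots\wedge D_k$ be a conjunction of $k\ge3$ non-empty disjunctions of literals. Take its variables as abducibles, and write $\bar l$ for the complement of a literal $l$. Introduce an atom $p_{j,l}$ for each literal $l$ of $D_j$, with clauses
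$$p_{j,l}\leftarrow\bar l\qquad\text{and}\qquad p_{j,l}\leftarrow p_{j-1,l'}\quad\text{for all literals }l'\text{ of }D_{j-1},$$
where indices are taken modulo $k$. The new atoms form one component $K$, and the vertices of $H(K,\eta)$ are the $p_{j,l}$ with $\eta\models l$.

If $\eta$ falsifies the formula, this graph is acyclic, and hence so is $\rightsquigarrow$. Otherwise the graph has a cycle. No edge has a reverse edge, so every edge is an escape. The program is therefore Lewisian exactly when the formula is unsatisfiable.

(3) A repair cycle can be guessed step by step in polynomial space. Membership follows from Theorem 1, Savitch's theorem and the closure of PSPACE under complement.

For hardness, fix a deterministic polynomial-space machine and an input. Encode the configurations by $m$ bits, and let $z_0$ be the initial one. Let $\sigma$ be the successor function, where halting configurations and invalid codes are their own successors. For a configuration $z$ and an $m$-bit counter $t$, put
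$$
F(z,t):=\begin{cases}(\sigma(z),t+1)&\text{if }t<2^m-1,\\ (z_0,0)&\text{if }t=2^m-1\text{ and }z\text{ is accepting},\\ \text{undefined}&\text{otherwise.}\end{cases}
$$
A circuit for $F$ can be constructed in polynomial time. Every periodic orbit contains $(z_0,0)$, and this point is periodic exactly when the machine accepts. By Lemma 2 and Theorem 1, the associated program is Lewisian exactly when the machine does not accept. $\square$

Example 2 is refuted by six interventions. In general, exponentially many may be needed.

**Corollary 1.** *For every $n\geq1$, there is a negation-free program with $O(n)$ clauses and at most two atoms per body that is not Lewisian, but whose non-trivial loops all have length $\Omega(2^n/n)$.*

*Proof.* Apply Lemma 2 to the successor function modulo $2^n$, which has a circuit of size $O(n)$. There is a repair cycle, and each one has at least $2^n$ steps. By Lemma 1(3), a non-trivial loop of length $k$ gives a repair cycle with at most $2k|\mathfrak P|$ steps. $\square$

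Example 2 both ignites and protects houses. For stratified programs, no failure is possible without such a combination. Assign a sign to each component, and call an intervention **uniform** if each of its literals has the sign of its atom's component.

**Proposition 2.** *For every stratified program, assignment of signs and explanation, there is a ranking that satisfies the condition of Formalization 1 for all uniform interventions.*

*Proof.* We first show that loops of uniform interventions are trivial. Put $\omega_j:=s_\epsilon(\mathbf i_j)$. Let $K$ be a component that is not an abducible, and suppose that the $\omega_j$ agree on all earlier components. Apply the proof of Lemma 1(3) with all free atoms initially false. It shows that $\omega_j\cap K$ arises from the atoms set to true by firing free atoms for as long as possible.

If $K$ is positive, then $\omega_j$ contains all atoms of $K$ that it supports, as well as those set by $\mathbf i_{j+1}$. Monotonicity gives $\omega_{j+1}\cap K\subseteq\omega_j\cap K$. If $K$ is negative, then all atoms of $\omega_j\cap K$ were fired and are free under $\mathbf i_{j+1}$. Induction along these firings gives $\omega_j\cap K\subseteq\omega_{j+1}\cap K$. In either case, going around the loop gives equality.

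Now put $s_\epsilon(\mathbf i)\prec\omega$ whenever $\mathbf i$ is uniform and $\omega\in[\mathbf i]_\epsilon\setminus\{s_\epsilon(\mathbf i)\}$. A cycle of $\prec$ would give a non-trivial loop. So $\prec$ extends to a linear order, which is the required ranking. $\square$

## 5 Conclusion and Related Work

Minimal change is strictly stronger than causal irrelevance. A dependence graph guarantees it exactly when its components are terminal switches or trees of mutual positive influence, as in Example 1. Outside this class, the answer depends on the rules themselves, and for stratified programs it is PSPACE-complete to determine.

The causal reading of programs and the notion of intervention used here are due to Rückschloß and Weitkämper [17], who have since extended them to probabilistic programs [18]. Weitkämper [21] relates stable and supported models to the eventual states of processes that apply rules over time. Repairs differ from those processes in that they can remove a whole unfounded set whose atoms support each other. That minimal unfounded sets lie within components is familiar from the theory of loop formulas [8].

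The closest earlier work concerns structural causal models. Goldszmidt and Pearl [5] use rankings for actions in acyclic networks, and Galles and Pearl [2] compare interventions with Lewis's semantics. Halpern [6] shows that acyclic models have a closest-world semantics, while cyclic models with unique solutions may lack one. Zhang [22] and Fang and Zhang [1] give semantic characterizations of Lewisian causal models. These results do not cover stable models, whose interventions need not be those of any structural causal model, as Example 1 shows. The equivalence between rankings and trivial loops in Theorem 1 is a standard argument from revealed preference and nonmonotonic reasoning [7, 15]. To our knowledge, the repair criterion and Theorems 2–4 are new.

Theorem 2 is modeled on the result of Papadimitriou and Yannakakis [12], which characterizes the program structures that guarantee a stable model by the absence of cycles with an odd number of negative edges. Repairs of single atoms in a stratified program are the asynchronous dynamics of a Boolean network. In that setting, termination on acyclic graphs is due to Robert [16], and the traveling wave of Example 2 is well known [14]. Melliti et al. [11] simulate Boolean networks by monotone ones using two variables per bit, an encoding that Lemma 2 shares.

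Gärtner and Thomas [3] prove that recognizing acyclic unique sink orientations given by circuits is PSPACE-complete. This can be read as an analogue of Theorem 4(3) for Boolean causal models with unique solutions. There, however, the gates of the circuit are not variables of the model. In Lemma 2, every gate is open to intervention and no negation is available.

For programs that are not stratified, Theorem 2 uses that any two ranks are comparable. The corresponding classification for partial orders remains open, as does the extension to disjunctive programs.

## References

1. Fang, J., Zhang, J.: A characterization of Lewisian causal models. In: Logic, Rationality, and Interaction (LORI 2023). Springer (2023)
2. Galles, D., Pearl, J.: An axiomatic characterization of causal counterfactuals. Foundations of Science 3, 151–182 (1998)
3. Gärtner, B., Thomas, A.: The complexity of recognizing unique sink orientations. In: STACS 2015 (2015)
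4. Gelfond, M., Lifschitz, V.: The stable model semantics for logic programming. In: ICLP/SLP 1988, pp. 1070–1080. MIT Press (1988)
5. Goldszmidt, M., Pearl, J.: Qualitative probabilities for default reasoning, belief revision, and causal modeling. Artificial Intelligence 84, 57–112 (1996)
6. Halpern, J.Y.: From causal models to counterfactual structures. Review of Symbolic Logic 6(2), 305–322 (2013). arXiv:1106.2647
7. Kraus, S., Lehmann, D., Magidor, M.: Nonmonotonic reasoning, preferential models and cumulative logics. Artificial Intelligence 44, 167–207 (1990)
8. Lee, J.: A model-theoretic counterpart of loop formulas. In: IJCAI 2005 (2005)
9. Lewis, D.: Counterfactuals. Harvard University Press (1973)
10. Lifschitz, V., Turner, H.: Splitting a logic program. In: ICLP 1994, pp. 23–37. MIT Press (1994)
11. Melliti, T., Regnault, D., Richard, A., Sené, S.: Asynchronous simulation of Boolean networks by monotone Boolean networks (2016). arXiv:1606.05172
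12. Papadimitriou, C.H., Yannakakis, M.: Tie-breaking semantics and structural totality. Journal of Computer and System Sciences 54(1), 48–60 (1997)
13. Pearl, J.: Causality. Cambridge University Press (2000)
14. Remy, E., Mossé, B., Chaouiya, C., Thieffry, D.: A description of dynamical graphs associated to elementary regulatory circuits. Bioinformatics 19, Suppl. 2 (2003)
15. Richter, M.K.: Revealed preference theory. Econometrica 34(3), 635–645 (1966)
16. Robert, F.: Les systèmes dynamiques discrets. Springer (1995)
17. Rückschloß, K., Weitkämper, F.: How rules represent causal knowledge: Causal modeling with abductive logic programs. In: RuleML+RR Companion 2025. CEUR Workshop Proceedings, vol. 4083 (2025)
18. Rückschloß, K., Weitkämper, F.: How rules represent causal knowledge: Causal modeling with probabilistic logic programming (2026). arXiv:2607.21208
19. Saccà, D., Zaniolo, C.: Stable models and non-determinism in logic programs with negation. In: PODS 1990, pp. 205–217. ACM Press (1990)
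20. Stalnaker, R.: A theory of conditionals. In: Studies in Logical Theory, pp. 98–112. Blackwell (1968)
21. Weitkämper, F.: Logic programming semantics for causal processes (2026). arXiv:2607.21233
22. Zhang, J.: A Lewisian logic of causal counterfactuals. Minds and Machines 23(1), 77–93 (2013)
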